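\documentclass[envcountsect,envcountsame,runningheads]{llncs}
\usepackage{amsmath,amssymb}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\newcommand{\M}{\mathcal{M}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Sub}{\mathrm{Sub}}
\newcommand{\Lap}{\mathrm{Lap}}
\newcommand{\Halt}{\mathrm{Halt}}
\newcommand{\Guard}{\mathrm{Guard}}
\newcommand{\TV}{d_{\mathrm{TV}}}
\newcommand{\view}[2]{\mathtt{View}\langle #1,#2\rangle}

\begin{document}
\title{From Honest to Malicious Analysts in\\ Interactive Differential Privacy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{From Honest to Malicious Analysts}
\institute{}
\maketitle

\begin{abstract}
Interactive differential privacy is required to hold against every analyst, and
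the concurrent composition theorems depend on this. We ask whether it is enough
to design a mechanism that is private against the \emph{honest} analyst it is
meant to serve.

We give an unconditional, though not computationally efficient, compiler that
makes any $T$-round mechanism $(\eps,\delta)$-differentially private against all
analysts, for $\eps\le1$. If the original mechanism uses $n\ll1/\sqrt\delta$
i.i.d.\ samples and is $(1,\delta)$-differentially private against some analyst,
then the compiled mechanism gives that analyst almost the same view from
$O(n\log(T/\delta)/\eps)$ samples. Applied to each party of a multiparty
protocol, the compiler upgrades privacy against all other parties from
semi-honest to malicious, with no cryptography and no extra rounds.

Some dependence on $T$ is necessary. There is a task that takes
$O(\log(1/\delta))$ samples with an honest analyst and
$\Omega(\min\{\eps^{-1}\log T,1/\delta\})$ samples with a malicious one. For
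worst-case datasets of size at most $n$ we give a second compiler, which needs no
extra data. It requires honest-analyst parameters
$\eps_0=\Theta(\eps/(\tau^2\log n))$ and $\delta_0=n^{-\Theta(\tau)}$, where
$\tau=\eps^{-1}\log(T/\delta)$. The exponent of $\delta_0$ is optimal up to a
constant factor when $T\le\mathrm{poly}(1/\delta)$ and $\delta\ll\eps^2$.
\end{abstract}

\section{Introduction}

\subsection{Interactive Differential Privacy}

Differential privacy (DP) \cite{DMNS06} limits how much any one record can affect
what is released about a dataset. A \emph{dataset} is a finite multiset of
records. The \emph{distance} between two datasets is the number of insertions and
deletions that turn one into the other, and datasets at distance $1$ are
\emph{adjacent}. Random variables $Y,Y'$ are
\emph{$(\eps,\delta)$-indistinguishable} if
$\Pr[Y\in S]\le e^\eps\Pr[Y'\in S]+\delta$ for every event $S$, and likewise with
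$Y$ and $Y'$ exchanged.

A \emph{$T$-round interactive mechanism} $\M$ holds a dataset $x$ and answers $T$
queries, which an analyst $\A$ chooses one at a time. Both parties may be
randomized and stateful, and neither is computationally bounded. The analyst's
view $\view{\A}{\M(x)}$ consists of its coins and the answers it receives.

\begin{definition}[Interactive Differential Privacy \cite{VW21}]\label{def:dp}
$\M$ is \emph{$(\eps,\delta)$-DP} if $\view{\A}{\M(x)}$ and $\view{\A}{\M(x')}$
are $(\eps,\delta)$-indistinguishable for all adjacent $x,x'$ and all analysts
$\A$.
\end{definition}

Vadhan and Wang \cite{VW21} began the systematic study of this notion, by asking
what happens when queries to several mechanisms are interleaved. They proved the
optimal concurrent composition theorem for mechanisms with $\delta=0$. Lyu
\cite{Lyu22} and Vadhan and Zhang \cite{VZ23} proved it for $\delta>0$, and it
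has since been extended to adaptively chosen parameters \cite{HST23} and to
continual mechanisms \cite{HSV24}. The quantifier over \emph{all} analysts is
essential to this theory. From the position of one mechanism, the adversary
together with the other mechanisms is an analyst that its designer did not
foresee.

\subsection{Honest and Malicious Analysts}

Often there is one analyst that a mechanism is meant to serve, such as a
particular learning algorithm or the other parties in a protocol. This suggests a
weaker requirement.

\begin{definition}[Honest-Analyst Differential Privacy]\label{def:honest}
$\M$ is \emph{$(\eps,\delta)$-DP against $\A$} if $\view{\A}{\M(x)}$ and
$\view{\A}{\M(x')}$ are $(\eps,\delta)$-indistinguishable for all adjacent $x,x'$.
\end{definition}

Throughout, ``DP'' with no analyst named refers to Definition~\ref{def:dp}. As
noted in \cite{VW21}, that definition is what a party to a distributed protocol
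needs if all the other parties may collude and deviate.
Definition~\ref{def:honest} gives the semi-honest version of the same requirement
\cite{BNO08}.

When $\delta=0$, privacy is a condition on each transcript separately, so the two
definitions agree if $\A$ may ask any query at any time (cf.\ \cite{DMRST22}).
When $\delta>0$ they are far apart. Suppose that the honest analyst sends a
uniformly random $q\in\{0,1\}^{\kappa}$ and is told whether $q\in x$. This is
$(0,2^{-\kappa})$-DP against that analyst, and not private at all against one who
chooses $q$. Inspecting the query does not reveal the attack, since the honest
analyst is equally likely to ask every query.

Cryptography has general theorems that close such gaps. Goldreich, Micali, and
Wigderson \cite{GMW87} compile semi-honest protocols into maliciously secure ones
under computational assumptions. Goldreich, Sahai, and Vadhan \cite{GSV98} show
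that honest-verifier statistical zero knowledge equals general statistical zero
knowledge. We seek an unconditional theorem of this kind for differential
privacy.

The closest earlier work is on \emph{privacy wrappers}
\cite{JR13,KL23,GKK23,LRSS25} and on the extension theorem for pure DP
\cite{BCSZ18}. These make a single release private on all datasets, while
preserving it on datasets where it is already well behaved. Using a wrapper once
per round would cost a factor polynomial in $T$ through composition. Moreover,
the individual rounds of a private interactive mechanism need not have privacy
losses with a small sum. Separations between adaptive and nonadaptive analysts
are also known \cite{BSU17,BGW26}. They demand \emph{accuracy} for the stronger
analyst, whereas we demand accuracy only for the honest one.

\subsection{Our Contributions}

Let $\Sub_\rho(x)$ be the random dataset that keeps each record of $x$
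independently with probability $\rho$, and let $\TV$ denote total variation
distance. Our main result is the following compiler.

\begin{theorem}\label{thm:main}
Let $\eps\in(0,1]$, $\delta\in(0,1/2]$, $\eps_0\ge0$, and
$0<\rho\le c\,\eps e^{-\eps_0}/\ln(T/\delta)$, where $c>0$ is an absolute
constant. For every $T$-round mechanism $\M$ there is a $T$-round
$(\eps,\delta)$-DP mechanism $\M^*$ with the following property. Whenever $\M$ is
$(\eps_0,\delta_0)$-DP against an analyst $\A$, every dataset $x$ satisfies
\[
\TV\big(\view{\A}{\M^*(x)},\ \view{\A}{\M(\Sub_\rho(x))}\big)
\le\delta+25\,\rho|x|\,\delta_0/\sqrt\delta .
\]
\end{theorem}

The compiler is not told who the honest analyst is. A single $\M^*$ serves every
analyst, adaptive or randomized, against whom $\M$ happens to be private. The
rate $\rho$ does not depend on the size of the dataset, of the data universe, or
of the messages. Since $\M^*$ meets Definition~\ref{def:dp}, the concurrent
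composition theorems apply to it. For i.i.d.\ data, subsampling just increases
the sample size.

\begin{corollary}\label{cor:iid}
Let $\eps\in(0,1]$, $\delta\in(0,1/2]$ and $n\ge1$, and let $\M$ be a $T$-round
mechanism that is $(1,\delta)$-DP against $\A$. There are an $(\eps,\delta)$-DP
mechanism $\M^*$ and $N=O(n\ln(T/\delta)/\eps)$ such that, for every distribution
$\cD$ on records,
\[
\TV\big(\view{\A}{\M^*(\cD^N)},\ \view{\A}{\M(\cD^n)}\big)
\le e^{-4n}+O(n\sqrt\delta).
\]
\end{corollary}

To prove Theorem~\ref{thm:main}, we work directly with the probabilities that a
mechanism assigns to sequences of answers, as in the simulation by randomized
response in \cite{VW21}. We cap these probabilities so that no record can raise
them by much. Capping loses probability mass, and the difficulty is what to do
about the loss. Halting with the missing probability would leak information. We
instead renormalize in each round, and must then control a product of $T$
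data-dependent normalizing factors. Our main lemma (Lemma~\ref{lem:key}) shows
that this product is nearly the same on adjacent datasets, for as long as it is
not too large. The product can therefore serve as its own alarm: we monitor its
logarithm with the sparse vector technique and halt when it grows.

The factor $\log T$ comes from this monitoring, and it reflects a real difference
between the two definitions. A \emph{statistical task} consists of an analyst and
a set of instances, each with a distribution on records and a set of successful
transcripts. A mechanism \emph{solves} it with a given probability if it succeeds
with that probability on i.i.d.\ samples from every instance.

\begin{theorem}\label{thm:rounds}
For all $T\ge110^2$, $\eps\in(0,1]$ and $\delta_0\in(0,1/100]$ there is a
$T$-round statistical task such that:
\begin{enumerate}[(a)]
\item it can be solved with probability $1-\delta_0$ from $O(\log(1/\delta_0))$
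samples by a mechanism that is $(1,\delta_0)$-DP against the task's analyst;
\item every $(\eps,\delta)$-DP mechanism that solves it with probability $0.9$
uses at least $10^{-4}\min\{\eps^{-1}\ln T,\ 1/\delta\}$ samples.
\end{enumerate}
\end{theorem}

Take $\delta=\delta_0$. If $T$ is unrestricted, the gap in sample complexity is
exponential: $O(\log(1/\delta))$ against $\Omega(1/\delta)$. If
$1/T\le\delta\le\eps/\ln T$, the overhead in Corollary~\ref{cor:iid} is optimal
up to a factor $O(\log(1/\delta))$. For constant $\eps$ and $\delta=\eps/\ln T$,
that factor is $O(\log\log T)$.

On worst-case data, subsampling may be unacceptable. It can be avoided if the
honest-analyst guarantee is stronger.

\begin{theorem}\label{thm:exact}
There are absolute constants $c,C>0$ such that the following holds. Let
$\eps\in(0,1]$, $\delta\in(0,1/2]$, $n\ge2$ and $\tau=\ln(T/\delta)/\eps$, and
consider datasets of size at most $n$. For every $T$-round mechanism $\M$ there
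is a $T$-round $(\eps,\delta)$-DP mechanism $\M^*$ such that
\[
\TV\big(\view{\A}{\M^*(x)},\ \view{\A}{\M(x)}\big)\le\delta
\]
for every $x$ and every $\A$ against which $\M$ is
$\big(c\eps/(\tau^2\ln n),\ n^{-C\tau}\big)$-DP.
\end{theorem}

The term $n^{-C\tau}$ arises from a union bound over sub-datasets. Nevertheless,
its exponent has the right order when $T\le\mathrm{poly}(1/\delta)$ and
$\delta\ll\eps^2$, even if the first privacy parameter is polynomially small.

\begin{theorem}\label{thm:threshold}
Let $\eps\in(0,1]$ and $0<\delta\le(\eps/100)^2$. For all sufficiently large $n$
there are an analyst $\A$ and a one-round mechanism $\M$ that is
$\big(n^{-1/3},\ n^{-\ln(1/\delta)/(80\eps)}\big)$-DP against $\A$, such that
every $(\eps,\delta)$-DP mechanism $\M^*$ has
$\TV(\view{\A}{\M^*(x)},\view{\A}{\M(x)})>\sqrt\delta$ for some $x$ of size $n$.
\end{theorem}

Both compilers apply to distributed protocols. We consider synchronous protocols
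in which the parties have independent coins and the outputs are functions of the
messages. Call a protocol \emph{semi-honest $(\eps_0,\delta_0)$-DP} if each party
is $(\eps_0,\delta_0)$-DP against the coalition of all the others, whenever they
follow the protocol on any inputs.

\begin{corollary}\label{cor:mpc}
Let $\Pi$ be a semi-honest $(\eps_0,\delta_0)$-DP protocol with $k$ parties and
$T$ rounds, and let $\eps,\delta,\rho$ be as in Theorem~\ref{thm:main}. There is
a protocol $\Pi^*$ with the same rounds and message spaces, apart from a halting
symbol, in which each party is $(\eps,\delta)$-DP however the others behave. When
all parties are honest, the transcript of $\Pi^*$ on $(x_1,\dots,x_k)$ is within
total variation distance $k\delta+25\rho\sum_i|x_i|\,\delta_0/\sqrt\delta$ of the
transcript of $\Pi$ on $(\Sub_\rho(x_1),\dots,\Sub_\rho(x_k))$.

If the dataset sizes and $(\eps_0,\delta_0)$ are as in Theorem~\ref{thm:exact},
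one can instead be within $k\delta$ of the transcript of $\Pi$ on
$(x_1,\dots,x_k)$.
\end{corollary}

Unlike \cite{GMW87}, this protects against unbounded adversaries. On the other
hand, it guarantees only privacy when parties deviate, and not correctness.

We leave two questions open. The first is whether the overhead in
Corollary~\ref{cor:iid} can be lowered by a factor $\log(1/\delta)$ to match
Theorem~\ref{thm:rounds}. The second concerns efficiency. Our compilers use the
exact answer probabilities of $\M$ on many sub-datasets, and we do not know for
which natural classes of mechanisms they can be made to run in polynomial time.

\section{Definitions and Basic Properties}\label{sec:defs}

Queries and answers come from countable sets. When forming sub-datasets we treat
repeated records as distinct, and we write $x+z$ and $x-z$ for inserting and
deleting a record. We write $(a)_+=\max\{a,0\}$, and $\Lap(b)$ for the Laplace
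distribution of scale $b$. In Sections~\ref{sec:defs}--\ref{sec:exact} we fix
$\eps\in(0,1]$ and $\delta\in(0,1/2]$, and set
\[
\beta=\delta/3,\qquad \lambda=\ln\frac{T+1}{\beta}\le4\ln(T/\delta).
\]

A \emph{history} is a sequence $h_s=(q_1,a_1,\dots,q_s,a_s)$ with $0\le s\le T$.
Its prefixes are $h_0,\dots,h_s$, and it is a \emph{transcript} if $s=T$. For a
nonnegative function $U$ on histories, put $U(h,q)=\sum_aU(h,q,a)$.

\begin{definition}
A nonnegative function $U$ on histories is a \emph{sublaw} if $U(h_0)=1$ and
$U(h,q)\le U(h)$ for all $q$ and all $h$ of length less than $T$. It is a
\emph{law} if equality always holds.
\end{definition}

A mechanism $\M$ and a dataset $x$ give a law $M_x$, where $M_x(h_s)$ is the
probability of answering $a_1,\dots,a_s$ when fed $q_1,\dots,q_s$. Conversely, a
law $P$ is realized by answering $a$ with probability $P(h,q,a)/P(h)$. Mixtures
of laws are laws. Mixtures and pointwise minima of sublaws are sublaws.

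Similarly, let $A(h_s)$ be the probability that $\A$ asks $q_1,\dots,q_s$ when
fed $a_1,\dots,a_{s-1}$. An interaction of $\A$ with $P$ passes through $h$ with
probability $A(h)P(h)$. Given the transcript, the distribution of the analyst's
coins does not depend on $P$, so we may compare transcripts instead of views. In
particular, if $\M$ is $(\eps_0,\delta_0)$-DP against $\A$, then for adjacent
$x,x'$,
\begin{equation}\label{eq:excess}
\sum_{\text{transcripts }h}A(h)\big(M_x(h)-e^{\eps_0}M_{x'}(h)\big)_+\le\delta_0 .
\end{equation}
Iterating the definition gives \emph{group privacy}: on datasets at distance at
most $j$, the transcripts are
$(j\eps_0,\ \min\{j,1/\eps_0\}e^{j\eps_0}\delta_0)$-indistinguishable.

We use the following form of Ville's inequality.

\begin{lemma}\label{lem:ville}
Let $P,Z$ be laws. In an interaction of any analyst with $P$, the probability
that some prefix $h$ has $Z(h)>P(h)/\beta$ is at most $\beta$.
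\end{lemma}
\begin{proof}
The minimal such histories form a prefix-free set $E$. Hence
$\sum_{h\in E}A(h)P(h)\le\beta\sum_{h\in E}A(h)Z(h)\le\beta$. \qed
\end{proof}

Both compilers decide when to stop by the sparse vector technique \cite{DNRRV09}.
It has been used before as an online safety test, for example in \cite{JSW24}.

\begin{definition}
Let $B>0$, let $P$ be a law, and let $\sigma$ assign a \emph{score} in $[0,B]$ to
every pair $(h,q)$. The mechanism $\Halt_B(P,\sigma)$ draws
$\xi\sim\Lap(B/(16\lambda))$ and $\nu_1,\dots,\nu_T\sim\Lap(B/(8\lambda))$
independently. In round $s$ it halts if $\sigma(h_{s-1},q_s)+\nu_s\ge B/2+\xi$,
and otherwise answers according to $P$. From the round in which it halts, it
replies only $\bot$. The \emph{answered part} of an interaction is the history
before that round, or the whole transcript if it never halts.
\end{definition}

\begin{lemma}\label{lem:halt}
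\begin{enumerate}[(a)]
\item With probability at least $1-\beta$ over the noise, no round of score at
least $3B/4$ is answered, and no round of score at most $B/4$ triggers a halt.
\item Let $\mathcal R$ be a prefix-closed set of histories such that, for all
$h\in\mathcal R$ and every next query $q$,
\[
e^{-\eps/2}P(h)\le P'(h)\le e^{\eps/2}P(h),\qquad
|\sigma(h,q)-\sigma'(h,q)|\le\frac{\eps B}{64\lambda}.
\]
Suppose that when $\A$ interacts with either $\Halt_B(P,\sigma)$ or
$\Halt_B(P',\sigma')$, the answered part lies in $\mathcal R$ with probability at
least $1-\delta$. Then the two transcripts are $(\eps,\delta)$-indistinguishable.
\end{enumerate}
\end{lemma}
\begin{proof}
For (a), all $T+1$ noise values have magnitude less than $B/8$, except with
probability $(T+1)e^{-\lambda}=\beta$.

For (b), let $\Delta=\eps B/(64\lambda)$, so that the noise scales are
$4\Delta/\eps$ and $8\Delta/\eps$. The privacy theorem for AboveThreshold
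\cite[Theorem~3.23]{DR14} says the following for these scales. If each score in a
fixed sequence changes by at most $\Delta$, then the probability of halting in a
given round, or of never halting, changes by a factor of at most $e^{\eps/2}$.
The probability of a transcript with answered part $h$ is the product of such a
probability, of $P(h)$, and of a factor determined by the analyst. For
$h\in\mathcal R$ it therefore changes by a factor of at most $e^\eps$. The other
transcripts have total probability at most $\delta$. \qed
\end{proof}

\section{A Compiler with Subsampling}\label{sec:main}

In this section we prove Theorem~\ref{thm:main}. We first show how to turn
suitable sublaws into private mechanisms. We then construct such sublaws from an
arbitrary mechanism, and finally show that they lose little mass against an
honest analyst. Throughout the section $B=\ln(2/\beta)$, so $2\le B\le\lambda$.

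The \emph{normalization} $\widehat U$ of a sublaw $U$ is the law that answers $a$
with probability $U(h,q,a)/U(h,q)$, and gives a fixed answer if $U(h,q)=0$. The
\emph{deficit} of $U$ in round $s$ is
\[
D_s=\sum_{i=1}^s\ln\frac{U(h_{i-1})}{U(h_{i-1},q_i)},
\]
taken to be $\infty$ once a denominator vanishes. It is nondecreasing in $s$, and
it is known before $a_s$ is drawn. By telescoping,
\begin{equation}\label{eq:deficit}
U(h_{s-1},q_s)=e^{-D_s}\,\widehat U(h_{s-1}),\qquad
U(h_s)=e^{-D_s}\,\widehat U(h_s).
\end{equation}
Define $\Guard(U)=\Halt_B(\widehat U,\sigma)$, where
$\sigma(h_{s-1},q_s)=\min\{D_s,B\}$.

In the next lemma, $U$ will describe the samples that omit a given record, and
$V$ the samples that contain it.

\begin{lemma}\label{lem:key}
Let $0<p\le\eps/(10^4\lambda)$. Let $U,V$ be sublaws and $W$ a law such that
\begin{equation}\label{eq:dom}
V\le4U+\tfrac12\beta e^{-B-2}\,W
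\end{equation}
on all histories, and let $U'=(1-p)U+pV$. Then the transcripts of any analyst
with $\Guard(U)$ and with $\Guard(U')$ are $(\eps,\delta)$-indistinguishable.
\end{lemma}

\begin{proof}
Let $P,P'$ be the normalizations of $U,U'$, let $D_s,D'_s$ be their deficits, and
put $P_{\max}=\max\{P,P'\}$. Let $Z$ be the normalization of $(U+V)/2$. The idea
is that a small drift of $P'$ away from $P$ forces a large drift of $Z$, which
Lemma~\ref{lem:ville} rules out.

Call $h_s$ \emph{regular} if for every $i\le s$,
\[
P_{\max}(h_i)>0,\qquad W(h_i),\,Z(h_i)\le P_{\max}(h_i)/\beta,\qquad
\min\{D_i,D'_i\}<B .
\]
By Lemmas~\ref{lem:ville} and~\ref{lem:halt}(a), under either mechanism the
answered part is regular except with probability $3\beta=\delta$. Define
\[
v_i=\frac{V(h_i)}{U(h_i)},\qquad
\bar v_i=\frac{V(h_{i-1},q_i)}{U(h_{i-1},q_i)},\qquad
L_i=\ln\frac{P'(h_i)}{P(h_i)} .
\]
We show by induction that every regular $h_s$ satisfies:
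\begin{enumerate}[(i)]
\item $U(h_s)>0$, $v_s\le5$, and $|L_s|\le140pB$;
\item for every next query, the two scores differ by at most $150pB$.
\end{enumerate}
Since $150pB\le\eps B/(64\lambda)\le\eps/64$, the lemma then follows from
Lemma~\ref{lem:halt}(b).

Statement (i) holds for $s=0$, where $v_0=1$ and $L_0=0$. We will use the
functions $f(v)=\ln(1-p+pv)$ and $g(v)=\ln((1+v)/2)$. Both vanish at $1$, and on
$[0,5]$,
\[
|f|\le4p,\qquad 0\le f'\le2p,\qquad g\ge-\ln2,\qquad 1/6\le g'\le1 .
\]

\paragraph{Receiving a query.}
Suppose that $h_{s-1}$ is regular and satisfies (i), and fix $q_s$. Write
$\bar U,\bar U',\bar V$ for the values at $(h_{s-1},q_s)$. Summing \eqref{eq:dom}
over answers, and using regularity and $|L_{s-1}|\le1$, we get
\[
\bar V\le4\bar U+e^{-B-1}P(h_{s-1}).
\]
If $D_s\le B+1$, then $\bar U\ge e^{-B-1}P(h_{s-1})>0$ by \eqref{eq:deficit}, so
$\bar v_s\le5$. Again by \eqref{eq:deficit},
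\[
|D'_s-D_s|=|L_{s-1}-f(\bar v_s)|\le140pB+4p\le150pB .
\]
If $D_s>B+1$, then $\bar U\le e^{-B-1}P(h_{s-1})$, and so
\[
\bar U'\le(1+4p)\,e^{-B-1}P(h_{s-1})\le e^{-B}P'(h_{s-1}).
\]
Thus $D'_s\ge B$, and both scores equal $B$. This proves (ii) for $h_{s-1}$. It
also shows that
\begin{equation}\label{eq:case}
\min\{D_s,D'_s\}<B\quad\Longrightarrow\quad
D_s,D'_s\le B+1\ \text{ and }\ \bar v_s\le5 .
\end{equation}

\paragraph{Giving an answer.}
Suppose that $h_s$ is regular and that its proper prefixes satisfy (i). By
\eqref{eq:deficit} and \eqref{eq:case}, at $h_s$ we have
$0<P_{\max}\le e^{B+1}(U+pV)$. Then \eqref{eq:dom} and regularity give
$V\le4U+\frac12(U+pV)$. Hence $V(h_s)\le5U(h_s)$, and so $U(h_s)>0$.

We now know that $v_i,\bar v_i\in[0,5]$ for all $i\le s$. In round $i$, the
logarithm of the ratio between the answer probabilities of $P'$ and $P$ is
$f(v_i)-f(\bar v_i)$. For $Z$ and $P$ it is $g(v_i)-g(\bar v_i)$. Summing and
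regrouping,
\begin{align*}
L_s&=f(v_s)+\sum_{i\le s}\big(f(v_{i-1})-f(\bar v_i)\big),\\
\ln\frac{Z(h_s)}{P(h_s)}&=g(v_s)+\sum_{i\le s}\big(g(v_{i-1})-g(\bar v_i)\big).
\end{align*}
Let $X=\sum_{i\le s}(v_{i-1}-\bar v_i)_+$ and
$Y=\sum_{i\le s}(\bar v_i-v_{i-1})_+$. Then
\begin{equation}\label{eq:XY}
|L_s|\le4p+2p(X+Y),\qquad
\ln\frac{Z(h_s)}{P(h_s)}\ge\frac X6-Y-\ln2 .
\end{equation}
Because $V$ is a sublaw,
\[
v_{i-1}\ge\frac{V(h_{i-1},q_i)}{U(h_{i-1})}=\bar v_i\,e^{-(D_i-D_{i-1})} .
\]
Thus $(\bar v_i-v_{i-1})_+\le5(D_i-D_{i-1})$, and $Y\le5(B+1)\le7.5B$. By
regularity, $\ln(Z(h_s)/P(h_s))\le\ln(1/\beta)+|L_s|$. Together with
\eqref{eq:XY}, this yields
\[
X/6\le Y+B+4p+2p(X+Y).
\]
Since $p\le10^{-4}$, we get $X\le60B$. Hence $|L_s|\le4p+135pB\le140pB$, which
proves (i) for $h_s$. \qed
\end{proof}

Next we arrange \eqref{eq:dom} for an arbitrary mechanism $\mathcal F$, with laws
$F_y$. Let $t=\lceil2\log_2(1/\beta)\rceil+5$, and for $0\le j\le t$ define the
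sublaw
\[
F^j_y(h)=\min_{R\subseteq y,\ |R|\le j}2^{|R|}F_{y\setminus R}(h).
\]
This is a version, restricted to at most $j$ deletions, of the Lipschitz
extension formula used for pure DP in \cite{BCSZ18}. We have
$F^t_y\le F^j_y\le F_y$. Restricting the minimum to sets that contain $z$ gives
\begin{equation}\label{eq:shift}
F^j_{y+z}\le2F^{j-1}_y\qquad(1\le j\le t).
\end{equation}
For an analyst $\A$, let $\gamma_\A(y)$ be the probability that its transcript
$h$ with $\mathcal F(y)$ has $F^t_y(h)<F_y(h)$.

\begin{lemma}\label{lem:wrap}
Let $0<p\le\eps/(10^4\lambda)$. For every $T$-round mechanism $\mathcal F$ there
is a $T$-round $(\eps,\delta)$-DP mechanism $\mathcal F^*$ such that, for all
$\A$ and $x$,
\[
\TV\big(\view{\A}{\mathcal F^*(x)},\ \view{\A}{\mathcal F(\Sub_p(x))}\big)
\le\beta+3\,\E_{y\sim\Sub_p(x)}[\gamma_\A(y)] .
\]
\end{lemma}
\begin{proof}
Let $w_j=2^{j-1}/(2^t-1)$ for $1\le j\le t$; these weights sum to $1$. With
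$y\sim\Sub_p(x)$ throughout, define
\[
U_x=\sum_{j=1}^tw_j\,\E_y[F^j_y],\qquad \mathcal F^*(x)=\Guard(U_x).
\]

For privacy, note that $U_{x+z}=(1-p)U_x+pV$ for the sublaw
$V=\sum_jw_j\E_y[F^j_{y+z}]$. By \eqref{eq:shift} and $w_j=2w_{j-1}$, the terms
of $V$ with $j\ge2$ sum to at most $4U_x$. The term with $j=1$ is at most $w_1W$,
where $W=\E_y[F_{y+z}]$ is a law. Finally,
$w_1\le\beta^2/31\le\beta^2/(4e^2)=\frac12\beta e^{-B-2}$. So
Lemma~\ref{lem:key} applies.

For the distance, write $U=U_x$ and $\gamma=\E_y[\gamma_\A(y)]$, and let sums
range over transcripts. Since $U\ge\E_y[F^t_y]$, we have
$\sum_hA(h)U(h)\ge1-\gamma$. Equivalently,
$\sum_hA(h)(\widehat U(h)-U(h))\le\gamma$, and the terms of this sum are
nonnegative. If $D_T>1/2$ along $h$, then $U(h)\le2(\widehat U(h)-U(h))$ by
\eqref{eq:deficit}. Therefore
\[
\sum_{h:\,D_T\le1/2}A(h)U(h)\ge1-3\gamma .
\]
Along each such $h$ all scores are at most $B/4$. By Lemma~\ref{lem:halt}(a), $h$
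has probability at least $(1-\beta)A(h)U(h)$ under $\mathcal F^*(x)$. Under
$\mathcal F(\Sub_p(x))$ it has probability $A(h)\E_y[F_y(h)]\ge A(h)U(h)$. The
two distributions thus share mass at least $1-\beta-3\gamma$. \qed
\end{proof}

It remains to make $\gamma_\A(y)$ small. A union bound over the sets $R$ would
cost a factor of about $|y|^t$. We avoid it by subsampling once more. The
argument is the usual one for privacy amplification by sampling \cite{KLNRS11},
with the observation that one error term controls all the sets $R$ at once.

\begin{lemma}\label{lem:depth}
Let $\M$ be $(\eps_0,\delta_0)$-DP against $\A$, and let
$\mathcal F(y)=\M(\Sub_r(y))$, where $0<r<1$ and
$\theta:=e^{\eps_0}r/(1-r)\le1/4$. Then
$\gamma_\A(y)\le3e^{\theta t}r|y|\delta_0$.
\end{lemma}
\begin{proof}
Let $\pi(u)=r^{|u|}(1-r)^{|y|-|u|}$ for $u\subseteq y$. Fix a transcript $h$, and
for $R\subseteq y$ and $z\in y$ define
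\begin{align*}
G(R)&=\sum_{u\subseteq y\setminus R}\pi(u)M_u(h)=(1-r)^{|R|}F_{y\setminus R}(h),\\
J_z(h)&=\sum_{u\ni z}\pi(u)\big(M_u(h)-e^{\eps_0}M_{u-z}(h)\big)_+ .
\end{align*}
Let $J=\sum_zJ_z$. By \eqref{eq:excess}, $\sum_hA(h)J(h)\le r|y|\delta_0$.

For $z\notin R$, pair each $u\subseteq y\setminus R$ that contains $z$ with
$u-z$. This gives $G(R)-G(R+z)\le\theta\,G(R+z)+J_z(h)$, and hence
$G(R+z)\ge e^{-\theta}G(R)-J_z(h)$. By induction on $|R|$,
\[
F_{y\setminus R}(h)\ge G(R)\ge e^{-\theta|R|}F_y(h)-J(h).
\]
Suppose that $J(h)\le\frac13e^{-\theta t}F_y(h)$. Since
$\frac23e^{-1/4}>\frac12$, every $R$ with $1\le|R|\le t$ has
\[
F_{y\setminus R}(h)\ge\tfrac23e^{-\theta|R|}F_y(h)\ge2^{-|R|}F_y(h),
\]
and so $F^t_y(h)=F_y(h)$. Every transcript counted by $\gamma_\A(y)$ therefore
has $F_y(h)<3e^{\theta t}J(h)$. Multiplying by $A(h)$ and summing proves the
lemma. \qed
\end{proof}

We can now prove the main theorem, in a slightly more general form.
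Theorem~\ref{thm:main} is the case $\alpha=1/2$.

\begin{theorem}[Theorem~\ref{thm:main} restated]
Let $\alpha\in(0,1]$, $\eps_0\ge0$ and
$0<\rho\le10^{-6}\alpha\eps e^{-\eps_0}/\ln(T/\delta)$. For every $T$-round
mechanism $\M$ there is a $T$-round $(\eps,\delta)$-DP mechanism $\M^*$ such
that, whenever $\M$ is $(\eps_0,\delta_0)$-DP against $\A$, every $x$ satisfies
\[
\TV\big(\view{\A}{\M^*(x)},\ \view{\A}{\M(\Sub_\rho(x))}\big)
\le\delta+25\,\rho|x|\,\delta_0\,\delta^{-\alpha}.
\]
\end{theorem}
\begin{proof}
Let $r=\alpha e^{-\eps_0}/11$ and $p=\rho/r$. Then $\theta\le\alpha/10$ and
$p\le\eps/(10^4\lambda)$. Let $\mathcal F(y)=\M(\Sub_r(y))$, and let $\M^*$ be
the mechanism $\mathcal F^*$ of Lemma~\ref{lem:wrap}. Note that
$\Sub_r(\Sub_p(x))$ is distributed as $\Sub_\rho(x)$. By Lemmas~\ref{lem:wrap}
and~\ref{lem:depth}, the distance is at most
$\beta+9e^{\theta t}\rho|x|\delta_0$. Since $t\le3\ln(1/\delta)+10$, we have
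$9e^{\theta t}\le9e\,\delta^{-\alpha}\le25\,\delta^{-\alpha}$. \qed
\end{proof}

\begin{proof}[of Corollary~\ref{cor:iid}]
Let $\M'$ run $\M$ on a uniformly random set of $n$ of its records, or on all of
them if there are fewer than $n$. For adjacent inputs, the chosen sets can be
coupled to be at distance at most $2$. So $\M'$ is $(2,(1+e)\delta)$-DP against
$\A$. Apply Theorem~\ref{thm:main} to $\M'$ with the largest permitted $\rho$,
and let $N=\lceil10n/\rho\rceil$. By a Chernoff bound, the subsample has at least
$n$ records except with probability $e^{-4n}$. In that case $\M$ receives $n$
i.i.d.\ samples from $\cD$. \qed
\end{proof}

\section{A Compiler without Subsampling}\label{sec:exact}

In this section we prove Theorem~\ref{thm:exact}. Following the noninteractive
wrappers of \cite{KL23,GKK23,LRSS25}, we answer from large sub-datasets on which
$\M$ is stable, and compare two of them through their intersection. In an
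interaction, a sub-dataset may lose its stability in any round. We answer from a
mixture of the surviving ones. The total cost of the departures is then only
logarithmic in their number.

The parameters for this section are
\[
t=\left\lceil\frac{64\lambda}\eps\right\rceil,\qquad K=(n+1)^{2t},\qquad
\eta=\frac{\eps}{16\ln(2K/\beta)},\qquad \zeta=\frac{\beta}{3KT}.
\]
Let $\cN_j(y)=\{u\subseteq y:|y\setminus u|\le j\}$. For $j\le2t$ it has at most
$K$ members.

\begin{definition}
A family $\cN$ of datasets is \emph{tight} at $h$ if the numbers $M_u(h)$, for
$u\in\cN$, are positive and within a factor $e^\eta$ of one another. It is
\emph{safe in round $s$} if for all $i\le s$ and $u\in\cN$,
\[
\sum_{a:\ \cN\text{ is not tight at }(h_{i-1},q_i,a)}M_u(h_{i-1},q_i,a)
\le\zeta\,M_u(h_{i-1}).
\]
\end{definition}

Safety in round $s$ is determined by $(h_{s-1},q_s)$, and it passes to
subfamilies. Let $\sigma_s(x)$ be the smaller of $t$ and
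\[
\min\big\{|x\setminus y|+j:\ y\subseteq x,\ 0\le j\le t,\
\cN_{2t-j}(y)\text{ is safe in round }s\big\},
\]
where $\min\emptyset=\infty$. The \emph{candidates} in round $s$ are
\[
\cS_s(x)=\{y\in\cN_{t-1}(x):\ \cN_t(y)\text{ is safe in round }s\}.
\]
This family can only shrink as $s$ grows, and it is nonempty if $\sigma_s(x)<t$.
Give $x$ weight $1$, and give every other member of $\cN_{t-1}(x)$ weight
$\beta/K$. Let $H_s$ be the weighted average of the laws $M_y$ over
$y\in\cS_s(x)$. Let $P_x$ be the law that answers $a$ in round $s$ with
probability $H_s(h_{s-1},q_s,a)/H_s(h_{s-1})$, and gives a fixed answer if this
is undefined. The compiled mechanism $\M^*(x)$ is $\Halt_t$ applied to $P_x$ and
the scores $\sigma_s(x)$.

\begin{lemma}\label{lem:exactpriv}
$\M^*$ is $(\eps,\delta)$-DP.
\end{lemma}
\begin{proof}
Let $x'=x+z$. We check the hypotheses of Lemma~\ref{lem:halt}(b).

\paragraph{The scores.}
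Using the same pair $(y,j)$ shows that $\sigma_s(x')\le\sigma_s(x)+1$.
Conversely, suppose that $\sigma_s(x')<t$ is attained by $(y,j)$. For $x$, use
$(y,j)$ if $z\notin y$, and $(y-z,j+1)$ otherwise. The latter is allowed because
$\cN_{2t-j-1}(y-z)\subseteq\cN_{2t-j}(y)$. So the scores always differ by at most
$1\le\eps t/(64\lambda)$.

\paragraph{The laws.}
Let $\cS_i=\cS_i(x)\cup\cS_i(x')$. Call $h_s$ \emph{regular} if for every
$1\le i\le s$, both $\cS_i(x)$ and $\cS_i(x')$ are nonempty, and $\cN_t(y)$ is
tight at $h_i$ for all $y\in\cS_i$. Since $\cS_i\subseteq\cN_t(x')$, any
$y,y'\in\cS_i$ satisfy $y\cap y'\in\cN_t(y)\cap\cN_t(y')$. Along a regular
history, the numbers $M_y(h_i)$ for $y\in\cS_i$ are therefore positive and within
a factor $e^{2\eta}$ of one another. For regular $h_s$ with $s\ge1$,
\[
P_x(h_s)=H_s(h_s)\prod_{i=1}^{s-1}\frac{H_i(h_i)}{H_{i+1}(h_i)} .
\]
Let $\kappa_i$ be the fraction of the weight of $\cS_i(x)$ that lies outside
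$\cS_{i+1}(x)$. The $i$-th factor is between $1-\kappa_i+\kappa_ie^{-2\eta}$ and
$1-\kappa_i+\kappa_ie^{2\eta}$, so its logarithm has magnitude at most
$3\eta\kappa_i$. The total weight of the candidates is at most $2$ at the start,
and it remains at least $\beta/K$. Hence
$\sum_i\kappa_i\le-\sum_i\ln(1-\kappa_i)\le\ln(2K/\beta)$. The same holds for
$x'$, and the two values of $H_s(h_s)$ are within a factor $e^{2\eta}$. Thus
\[
\left|\ln\frac{P_{x'}(h_s)}{P_x(h_s)}\right|
\le2\eta+6\eta\ln(2K/\beta)\le\eps/2 .
\]

\paragraph{The probability of regularity.}
Consider an interaction on either $x$ or $x'$. Except with probability $\beta$,
every answered round has score below $3t/4$. Then both scores are below $t$, and
both candidate families are nonempty.

Suppose that they are nonempty in round $s$ and that $h_{s-1}$ is regular. Fix
$y,y'\in\cS_s$ and let $u=y\cap y'$. Split the answers after which $\cN_t(y')$ is
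not tight according to whether $\cN_t(y)$ is tight. Both families are safe, so
the total $M_y$-mass of these answers is at most
\[
\zeta M_y(h_{s-1})+e^\eta\zeta M_u(h_{s-1})\le3\zeta M_y(h_{s-1}).
\]
The answer is drawn from a mixture of such laws $M_y$. By a union bound over
$y'$, the history $h_s$ is irregular with probability at most $3\zeta K$. In
total, the answered part is irregular with probability at most
$\beta+3\zeta KT=2\beta$. \qed
\end{proof}

\begin{lemma}\label{lem:exactacc}
Suppose that $\M$ is $(\eps_0,\delta_0)$-DP against $\A$, where
$\eps_0\le\eta/(8t)$ and $\delta_0\le\beta\zeta\eta/(96tK^3)$. Then
$\TV(\view{\A}{\M^*(x)},\view{\A}{\M(x)})\le\delta$ for all $x$.
\end{lemma}
\begin{proof}
Let $\cN=\cN_{2t}(x)$. If $\cN$ stays safe along a transcript $h$, then all
scores are $0$ and no candidate is ever dropped. Hence
$P_x(h)\ge M_x(h)/(1+\beta)$, and $h$ has probability at least
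$(1-2\beta)A(h)M_x(h)$ under $\M^*(x)$. So it suffices to show that $\cN$ becomes
unsafe with probability at most $\beta$ when $\A$ interacts with $\M(x)$.

Let $E$ be the set of minimal histories at which $\cN$ is not tight. Write
$\mu_u(\cdot)$ for the probability of passing through a set of histories on
dataset $u$. For $u,u'\in\cN$, let $E_{u,u'}$ consist of those $h\in E$ at which
$u$ maximizes $M_u(h)$ over $\cN$ and $M_u(h)>e^\eta M_{u'}(h)$. These sets cover
every $h\in E$ at which some $M_u(h)$ is positive. The distance between $u$ and
$u'$ is at most $4t$, so group privacy gives
\[
\mu_u(E_{u,u'})\le e^{\eta/2}\mu_{u'}(E_{u,u'})+8t\delta_0
\le e^{-\eta/2}\mu_u(E_{u,u'})+8t\delta_0 .
\]
Thus $\mu_u(E_{u,u'})\le32t\delta_0/\eta$. There are at most $K^2$ pairs, and on
$E_{u,u'}$ the law $M_u$ is the largest of at most $K$ laws. Therefore
\[
\sum_{u\in\cN}\mu_u(E)\le\delta_1:=32tK^3\delta_0/\eta .
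\]

Now suppose that safety first fails at $(h,q)$, and that no prefix of $h$ is in
$E$. Then for some $u\in\cN$,
\[
\sum_{a:\,(h,q,a)\in E}M_u(h,q,a)>\zeta M_u(h)\ge\zeta e^{-\eta}M_x(h).
\]
Multiply by the analyst's probability and sum over all such $(h,q)$. This shows
that $\M(x)$ reaches such a pair with probability at most $2\delta_1/\zeta$. So
$\cN$ becomes unsafe with probability at most
$\delta_1+2\delta_1/\zeta\le3\delta_1/\zeta\le\beta$. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:exact}]
We have $t=O(\tau)$, $K\le n^{4t}$, $T/\beta\le e^t$ and $1/\eps\le t$. Hence
$\eta=\Omega(\eps/(\tau\ln n))$. The two bounds in Lemma~\ref{lem:exactacc} are
thus $\Omega(\eps/(\tau^2\ln n))$ and $n^{-O(\tau)}$. Privacy is
Lemma~\ref{lem:exactpriv}. \qed
\end{proof}

\section{From Semi-Honest to Malicious Multiparty Protocols}

We compile each party separately. A hybrid argument over the parties does not
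apply directly, because once one party has been compiled, the others no longer
face an honest analyst. We use the product form of transcript probabilities
instead.

\begin{proof}[of Corollary~\ref{cor:mpc}]
Party $i$ is a $T$-round mechanism $\M_i$. Its query in a round is the tuple of
messages it received in the previous round, and its answer is the tuple of
messages it sends. A missing or malformed message, including $\bot$, is read as a
fixed default. Let $\Pi^*$ use the mechanisms $\M^*_i$ of Theorem~\ref{thm:main}.
Any joint strategy of the other parties is an analyst, so each party is
$(\eps,\delta)$-DP.

Let $G_i$ and $G^*_i$ be the laws of $\M_i(\Sub_\rho(x_i))$ and $\M^*_i(x_i)$,
evaluated on party $i$'s part of a transcript. The transcript has probability
$\prod_iG_i$ in $\Pi$ and $\prod_iG^*_i$ in $\Pi^*$. Taking expectations over the
transcript of $\Pi$, the total variation distance is
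\[
\E\Big[\Big(1-\prod_i\frac{G^*_i}{G_i}\Big)_+\Big]
\le\sum_i\E\Big[\Big(1-\frac{G^*_i}{G_i}\Big)_+\Big].
\]
The $i$-th term is the distance between the interactions of $G_i$ and of $G^*_i$
with the analyst formed by the other \emph{original} parties, running on their
subsamples. This analyst is a mixture of honest coalitions, so $\M_i$ is
$(\eps_0,\delta_0)$-DP against it. Theorem~\ref{thm:main} now bounds each term.
The second statement follows in the same way from Theorem~\ref{thm:exact}. \qed
\end{proof}

\section{Separations between Honest and Malicious Analysts}

In this section we prove Theorems~\ref{thm:rounds} and~\ref{thm:threshold}. In
both, the honest analyst $\A$ asks independent, uniformly random queries. Both
honest-analyst mechanisms follow the propose-test-release pattern \cite{DL09}.

\begin{lemma}\label{lem:ptr}
Let $\mathcal C$ be a nonempty set of datasets, $d$ a positive integer, and
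$\phi(x,q)$ a function. Suppose that for every $x_0\in\mathcal C$ and every $x$
within distance $d$ of $x_0$, the functions $\phi(x,\cdot)$ and $\phi(x_0,\cdot)$
agree on all of $\A$'s queries with probability at least $1-\gamma$. Then for
every $\eps_0>0$ there is a mechanism that is
$(\eps_0,2\gamma+e^{-\eps_0d/2})$-DP against $\A$ and that, on each
$x\in\mathcal C$, answers according to $\phi(x,\cdot)$ with probability at least
$1-e^{-\eps_0d/2}$.
\end{lemma}
\begin{proof}
The mechanism refuses all queries if
$\mathrm{dist}(x,\mathcal C)+\Lap(1/\eps_0)>d/2$, and otherwise answers according
to $\phi(x,\cdot)$. This decision is $(\eps_0,0)$-DP, and the accuracy claim is a
Laplace tail bound.

Let $x,x'$ be adjacent. If $\mathrm{dist}(x,\mathcal C)<d$, then both are within
distance $d$ of one member of $\mathcal C$. So $\phi(x,\cdot)$ and
$\phi(x',\cdot)$ agree on the queries except with probability $2\gamma$. If
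$\mathrm{dist}(x,\mathcal C)\ge d$, the mechanism refuses on $x$ except with
probability $e^{-\eps_0d/2}$. In either case, the probability of any event on $x$
is at most $e^{\eps_0}$ times its probability on $x'$, plus the stated additive
term. \qed
\end{proof}

The first lower bound adapts the interval-splitting argument that Cohen, Lyu,
Nelson, Sarl\'os, and Stemmer \cite{CLNSS24} gave for private counters. Our
mechanism sees all of its data in advance. We hide the future of the attack from
it by planting the attack among many coordinates that an honest analyst almost
never visits.

\begin{proof}[of Theorem~\ref{thm:rounds}]
Let $d=2\lceil\ln(2/\delta_0)\rceil$, $n=d+1$ and $\zeta=\delta_0/(4nT)$. Let $Q$
be sufficiently large in terms of $T,\eps,\delta_0$. Below, $o(1)$ tends to $0$
as $Q\to\infty$, uniformly over mechanisms. Records are vectors in $\{0,1\}^Q$,
and queries are coordinates. An instance is a vector $b$ together with a
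distribution on records that differ from $b$ in at most $\zeta Q$ coordinates. A
transcript is successful if $a_s=b(q_s)$ for all $s\le T$.

\paragraph{Part (a).}
Let $\mathcal C$ consist of the datasets of $n$ records that all differ from a
common vector in at most $\zeta Q$ coordinates. Let $\phi(x,q)$ be the majority
value of coordinate $q$. For $x_0\in\mathcal C$, all $n$ records agree with the
common vector on all queries, except with probability $nT\zeta=\delta_0/4$. In
that case $d<n$ insertions and deletions cannot change any of the majorities.
Apply Lemma~\ref{lem:ptr} with $\eps_0=1$.

\paragraph{Part (b).}
Suppose that an $(\eps,\delta)$-DP mechanism solves the task with probability
$0.9$ from $N<10^{-4}\min\{\eps^{-1}\ln T,1/\delta\}$ samples. Choose $b$
uniformly, and call each coordinate \emph{noisy} independently with probability
$\zeta/2$. A record is drawn by copying $b$ and putting fresh random bits in the
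noisy coordinates. This is a valid instance with probability $1-o(1)$. The
samples form an $N\times Q$ matrix. Its columns are i.i.d.\ from a distribution
$\nu$ that gives every vector in $\{0,1\}^N$ probability at least
$\zeta2^{-N-1}$.

For columns $c_1,\dots,c_T$, define the following experiment. Draw the matrix and
uniform queries $q_1,\dots,q_T$. For $s=T,\dots,1$ in this order, overwrite
column $q_s$ with $c_s$. Then run the mechanism on the resulting rows, with these
queries.

Overwriting a random column of a matrix drawn from $\nu^Q$ with a fixed vector
$c$ multiplies the density by $\#\{\text{columns equal to }c\}/(Q\nu(c))$. By the
law of large numbers, this changes the distribution by $o(1)$ in total variation.
Apply this to the overwrites with index above $l$, which are performed first. We
obtain:
\begin{quote}
$(*)$\quad Changing $c_{l+1},\dots,c_T$ changes the distribution of the first $l$
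answers by $o(1)$.
\end{quote}

Let $b_1,\dots,b_T$ be independent uniform bits, and call round $s$ an
\emph{error} if $a_s\ne b_s$. In experiment $\mathcal E_0$, every entry of $c_s$
is $b_s$. Conditioned on the queries being distinct, this is an honest execution
conditioned on the queries being distinct and not noisy. The latter event has
probability at least $1-T\zeta/2-o(1)$. So $\mathcal E_0$ has an error with
probability at most $0.11$.

Let $g=\min\{\lceil1/\eps\rceil,N\}$ and $m=\lceil N/g\rceil$. Then $g\eps\le2$
and $mg\le2N$. Also $m\le\eps N+1$, which implies $110^m\le T$. We construct
experiments $\mathcal E_j$ and intervals of rounds $I_j=(l_j,l_j+110^{m-j}]$ for
$0\le j\le m$, starting from $l_0=0$. In $\mathcal E_j$, let $\psi_j$ be the
probability of an error in the first $l_j$ rounds, and let $\mu_j$ be the
probability that the first error falls in $I_j$. Thus $\psi_0=0$ and
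$\mu_0\le0.11$.

Split $I_j$ into $110$ equal intervals. Let $I_{j+1}$ be one that contains the
first error with probability at most $\mu_j/110$. Obtain $\mathcal E_{j+1}$ from
$\mathcal E_j$ by setting the next $g$ entries (or all that remain) to zero in
every column $c_s$ with $s>l_{j+1}$. By $(*)$, applied for each value of the
bits,
\[
\psi_{j+1}\le\psi_j+\mu_j+o(1).
\]
For fixed bits, matrix and queries, the datasets in the two experiments are at
distance at most $2g$. A fixed query sequence is an analyst, so group privacy
gives
\[
\mu_{j+1}\le e^4\mu_j/110+2ge^4\delta\le\mu_j/2+110g\delta .
\]
It follows that
\[
\psi_m+\mu_m\le\sum_{j=0}^m\mu_j+o(1)\le2\mu_0+220mg\delta+o(1)
\le0.22+440N\delta+o(1)<\tfrac12 .
\]
The left side is the probability of an error by round $l_m+1$ in $\mathcal E_m$.
But in $\mathcal E_m$ the column $c_{l_m+1}$ is zero, so $b_{l_m+1}$ is
independent of everything the mechanism sees. Round $l_m+1$ is then an error with
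probability at least $1/2$, a contradiction. \qed
\end{proof}

In the second lower bound, every small group of people shares a secret bit.
Revealing the bit of a random group rarely concerns any given person, but a
malicious analyst can choose the group.

\begin{proof}[of Theorem~\ref{thm:threshold}]
Let $m=\lfloor\ln(1/\delta)/(8\eps)\rfloor$. Then $m\ge1$, and so
$m\ge\ln(1/\delta)/(16\eps)$. A query is an $m$-element subset of
$\{1,\dots,n\}$. A record consists of an index $i\in\{1,\dots,n\}$ and one bit
for each query that contains $i$. For a Boolean function $b$ on queries, let
$x_b$ have one record for each index, with its bits given by $b$. Let
$\mathcal C$ be the set of all $x_b$.

To define $\phi(x,q)$, let each $i\in q$ that is the index of exactly one record
of $x$ vote with that record's bit for $q$. Take the majority, with ties going to
$0$. Let $d=\lfloor\sqrt n/4\rfloor$. A dataset within distance $d$ of $x_b$
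differs from it at no more than $d$ indices, and $\phi(x,q)=b(q)$ unless $q$
contains at least $m/2$ of them. For uniform $q$ this has probability at most
$2^m(d/n)^{m/2}\le n^{-m/4}$. Let $\M$ be given by Lemma~\ref{lem:ptr} with
$\eps_0=n^{-1/3}$. For large $n$, its second privacy parameter is at most
$3n^{-m/4}\le n^{-m/5}\le n^{-\ln(1/\delta)/(80\eps)}$, as required.

Suppose that $\M^*$ is $(\eps,\delta)$-DP and is within distance $\sqrt\delta$ of
$\M$ on every $x_b$. For large $n$ and uniform $b$ and $q$, the mechanism
$\M^*(x_b)$ then answers $b(q)$ with probability at least $1-2\sqrt\delta$. Let
$b'$ be $b$ with its value at $q$ flipped. Since $(b',q)$ is distributed as
$(b,q)$, the mechanism $\M^*(x_{b'})$ answers $b(q)$ with probability at most
$2\sqrt\delta$.

The datasets $x_b$ and $x_{b'}$ are joined by $m$ deletions followed by $m$
insertions. Apply group privacy for each fixed $(b,q)$ and average. Since
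$e^{2m\eps}\le\delta^{-1/4}$,
\[
1-2\sqrt\delta\le\delta^{-1/4}\big(2\sqrt\delta+\delta/\eps\big)
\le3\delta^{1/4}\le0.3 .
\]
This is impossible, because $\delta\le10^{-4}$. \qed
\end{proof}

\end{document}
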